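# Sign Consistency of Dantzig-Type Selectors under Gaussian Design: How Many Estimating Equations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dantzig selector minimizes the $\ell_1$ norm subject to bounds on $p$ estimating equations, and its sign consistency is usually proved under Irrepresentable Conditions. We ask whether other equations, chosen with full knowledge of the design but not of the response, can remove this restriction. Let the $n\times p$ design be standard Gaussian, with $p/n$ above a large constant and $q\log(p/n)\le n$. With high probability, every system that recovers all signed models of size at most $q$ has at least $\frac18\exp\{c_0q^2\log^2(p/n)/n\}$ equations, even without noise and with arbitrarily strong signals. If $p\ge n^5$, a smaller system fails on one fixed model for every tuning parameter that is at least twice the noise level. When $p\ge n^{1+a}$ and $\log p=o(n)$, the bound is sharp at both ends of its range. Polynomially many equations suffice only when $n$ is at least of order $q^2\log p$, where the original selector already works. When $n$ is a large constant times $q\log p$, the least number of equations is $p^{\Theta(q)}$. In contrast, a linear program with $O(p)$ auxiliary variables is sign consistent under restricted eigenvalue and minimum signal conditions.

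*Key words and phrases:* Dantzig selector, estimating equations, instruments, Irrepresentable Conditions, lower bound, sign consistency.

## 1. Introduction

Variable selection seeks the few significant predictors among many candidates. When the design is fixed and the significant predictors are unknown, one wants a procedure that works whichever predictors they turn out to be.

For the Lasso (Tibshirani (1996)), sign consistency is governed by the Irrepresentable Condition of Zhao and Yu (2006). Gai, Zhu and Lin (2013) gave the corresponding conditions for the Dantzig selector (Candès and Tao (2007)) with diverging dimension. These conditions are much more demanding than those needed for estimation (Bickel, Ritov and Tsybakov (2009)). Gai, Zhu and Lin closed by asking how the selector should be adapted when $p>n$ and their conditions fail.

The form of the selector suggests an answer. It is built from estimating equations, so we may replace the scores $X^\top(y-Xb)$ by $W^\top(y-Xb)$ for any $n\times m$ matrix $W$. This covers preconditioning in the spirit of Jia and Rohe (2015), instruments as in Gautier and Tsybakov (2011), and the contrast matrices of Juditsky and Nemirovski (2011). Here $W$ may be optimized for the design, and $m$ may far exceed $p$.

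We show that, for Gaussian designs, this freedom helps only at a prohibitive cost. Recovering all models of size at most $q$ requires
$$\log m\ \gtrsim\ \frac{q^2\log^2(p/n)}{n}.$$
For $p\ge n^{1+a}$, no system of polynomial size improves the order of the sample size needed by the original selector. At $n\asymp q\log p$ a successful system does exist, and the logarithm of its least size has order $q\log p$. The lower bound extends to piecewise linear losses that vanish near the error vector.

Several earlier results are related. Wainwright (2009) showed that about $2q\log p$ observations suffice for the Lasso on one model chosen independently of a Gaussian design. We instead require one design to serve all models. Rauhut (2008) proved quadratic lower bounds for uniform recovery by greedy methods, and we borrow the idea of aligning a support with a chosen direction. Juditsky and Nemirovski (2011) showed that their sufficient conditions on contrast matrices cannot hold beyond sparsity of order $\sqrt n$. That limits a method of proof, whereas our bound limits the estimators. Chen, Li, Tian and Zhu (2026) proved a quadratic lower bound for optimal sup-norm recovery by any algorithm under adversarial noise. Our obstruction is present without noise. Degraux, Peyré, Fadili and Jacques (2016) studied support recovery for given nonsmooth losses. We know of no earlier lower bound for sign recovery that covers all systems of estimating equations.

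Section 2 contains the results, including a selector that escapes the lower bound through auxiliary variables. Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Irrepresentable Conditions and Sign Consistency

Consider the model
$$y=X\beta+\varepsilon, \tag{2.1}$$
where $X=(X^1,\dots,X^p)$ is $n\times p$. A *signed model* is a vector $s\in\{-1,0,1\}^p$. Its support is $T$, the complement of $T$ is $\bar T$, and its size is $|s|=|T|$. For $i\in T$, let $s^{(i)}$ be $s$ with entry $i$ set to zero. Given an $n\times m$ matrix $W$ with nonzero columns and $\lambda>0$, the selector with equations $W$ solves
$$\min_b\|b\|_1\quad\text{s.t.}\quad\|W^\top(y-Xb)\|_\infty\le\lambda. \tag{2.2}$$
The Dantzig selector has $W=X$.

More generally, take nonzero vectors $w_e\in\mathbb R^n$ and numbers $c_e$, indexed by disjoint finite sets $I_1$ and $I_2$. Put
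$$L(r)=\begin{cases}\max\{0,\ \max_{e\in I_1}(w_e^\top r-c_e)\},& w_e^\top r\le c_e\text{ for all }e\in I_2,\\ +\infty,&\text{otherwise.}\end{cases}$$
A *Dantzig-type selector with $|I_1|+|I_2|$ pieces* solves
$$\min_b\ \|b\|_1+L(y-Xb). \tag{2.3}$$
The error $\varepsilon$ is *admissible* if $w_e^\top\varepsilon<c_e$ for every $e$. Thus (2.2) has $2m$ pieces, and admissibility is the usual requirement $\|W^\top\varepsilon\|_\infty<\lambda$. Both $W$ and $L$ may depend on $X$ and $q$ in any way.

**Definition 1.** A selector *recovers $s$ at $\varepsilon$* if, for some $\beta$ with $\operatorname{sign}(\beta)=s$, it has a solution and every solution has sign $s$.

This is a weak requirement, since the signal may be as strong as we like. Define the concave functions
$$J_s(h)=s^\top h-\|h_{\bar T}\|_1,\qquad G_s(h)=J_s(h)-L(\varepsilon+Xh).$$

**Irrepresentable Condition for $s$.** *The function $G_s$ attains a finite maximum, and every maximizer vanishes on $\bar T$.*

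For $W=X$ and $\varepsilon=0$, the Weak Irrepresentable Conditions of Gai, Zhu and Lin (2013) exhibit a primal–dual pair that certifies this property.

**Proposition 1.** *Let $\operatorname{sign}(\beta)=s$.*

*(a) If a solution $\hat b$ of (2.3) has sign $s$, then $\beta-\hat b$ maximizes $G_s$.*

*(b) If the selector recovers $s$ at $\varepsilon$, the Irrepresentable Condition holds for $s$.*

*(c) If that condition holds and the maximizers form a bounded set, then every solution has sign $s$ once $\min_{j\in T}|\beta_j|$ is large enough.*

### 2.1. A lower bound on the number of equations

Write $\ell=\log(p/n)$. Let $c_0=10^{-9}$, and let $C_0$ be a sufficiently large absolute constant. We make no attempt to optimize either. Assume

**(C1)** $X$ has independent $N(0,1)$ entries, $p\ge C_0n$, and $1\le q\le n/\ell$.

Set
$$m_0=\tfrac14\exp\{c_0q^2\ell^2/n\}.$$

**Theorem 1.** *Under (C1) there is an event $\Omega$, depending only on $X$ and of probability at least $1-2e^{-n}$, on which the following holds. For every Dantzig-type selector with at most $m_0$ pieces and every admissible $\varepsilon$, some signed model of size $q$ or $q-1$ is not recovered at $\varepsilon$.*

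The idea is as follows. Choose $q$ columns that all lean toward the normal of the most restrictive equation. That equation then limits how far the true coefficients can be shrunk. The selector does better by cancelling the common lean with insignificant predictors. When there are few equations, the support can be chosen so that none of the others prevents this.

In Theorem 1 the model may depend on the error and the tuning. For larger $p$, one model defeats all of them.

**Theorem 2.** *Assume (C1) and $p\ge n^5$. On $\Omega$, for every $W$ with at most $m_0$ columns there is a signed model $s$ of size $q$ with the following property. For every $\beta$ with sign $s$, every $\varepsilon$, and every $\lambda>0$ with $\lambda\ge2\|W^\top\varepsilon\|_\infty$, no solution of (2.2) has sign $s$.*

Thus, whatever the error distribution and however $\lambda$ is chosen from the data, the probability of selecting $s$ is at most $P(\lambda<2\|W^\top\varepsilon\|_\infty)$.

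### 2.2. Sharpness with few and with many equations

The next two results are deterministic. The first is a standard coherence argument, included for comparison. Let $C=X^\top X/n$.

**Proposition 2.** *Suppose every entry of $C-I$ is at most $1/(8q)$ in absolute value. Let $W=X$ and $\lambda\ge2\|X^\top\varepsilon\|_\infty$. If $\beta$ has at most $q$ nonzero entries, each exceeding $2\lambda/n$ in absolute value, then (2.2) has a unique solution and its sign is that of $\beta$.*

With many equations, the dual certificates used for noiseless $\ell_1$ recovery are enough.

**(C2)** There is $\kappa\in(0,1]$ such that, for each signed model $s$ with $1\le|s|\le q$, some $v_s\in\mathbb R^n$ satisfies $(X^j)^\top v_s=s_j$ on $T$ and $|(X^j)^\top v_s|\le1-\kappa$ on $\bar T$.

We may take $v_{-s}=-v_s$.

**Theorem 3.** *Under (C2), let $W$ have the columns $v_s/(2q/\kappa+|s|)$, of which there are at most $(2p+1)^q$. Let $\lambda\ge(6q/\kappa)\|W^\top\varepsilon\|_\infty$. If $\beta$ has at most $q$ nonzero entries, each exceeding $4\lambda q/\kappa$ in absolute value, then every solution of (2.2) has the sign of $\beta$.*

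Let $m^*$ be the least number of columns of a matrix $W$ for which (2.2) recovers every signed model of size at most $q$ at $\varepsilon=0$. Put $m^*=\infty$ if there is no such matrix.

**Corollary 1.** *Let $X$ be standard Gaussian and $n\to\infty$, with $p\ge n^{1+a}$ for a fixed $a>0$ and $\log p=o(n)$. There is an absolute constant $C_1$ such that the following hold with probability tending to one.*

*(a) If $n\ge C_1q^2\log p$, then $m^*\le p$. If $n/(q^2\log p)\to0$, then $\log m^*/\log p\to\infty$.*

*(b) If $C_1q\log p\le n\le C_2q\log p$ for a fixed $C_2$, then*
$$c\,q\log p\le\log m^*\le2q\log p,$$
*where $c>0$ depends only on $a$ and $C_2$.*

### 2.3. Sign consistency with auxiliary variables

A loss with exponentially many pieces can still have a short description. Consider
$$\min_{a,b\in\mathbb R^p}\ \|b\|_1+\tfrac12\|a\|_1\quad\text{s.t.}\quad\|a\|_\infty\le\tau,\quad\|X^\top\{y-X(a+b)\}\|_\infty\le\lambda, \tag{2.4}$$
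and report $b$. Eliminating $a$ gives a selector of the form (2.3). We use a restricted eigenvalue condition.

**(C3)** There is $\phi>0$ such that $h^\top Ch\ge\phi\|h\|_2^2$ whenever $\|h_{\bar T}\|_1\le2\|h_T\|_1$ for some $T$ with $|T|\le q$.

**Theorem 4.** *Under (C3), let $\lambda\ge\|X^\top\varepsilon\|_\infty$ and $\tau\ge6\lambda\sqrt q/(n\phi)$. If $\beta$ has at most $q$ nonzero entries, each exceeding $2\tau$ in absolute value, then every solution of (2.4) has $\operatorname{sign}(b)=\operatorname{sign}(\beta)$.*

Gaussian designs satisfy (C3) with high probability, with $\phi$ an absolute constant, once $n\ge C_1q\log p$ (Raskutti, Wainwright and Yu (2010)). With sub-Gaussian errors of scale $\sigma$, a signal of order $\sigma\sqrt{q\log p/n}$ then suffices.

Program (2.4) builds a thresholding step into one linear program, and its analysis is standard. That thresholding or nonconvex penalties avoid irrepresentability is known; see Lounici (2008), Zhang (2010), Loh and Wainwright (2017), and Tardivel and Bogdan (2022). What is new is that a linear program of this type cannot do without many auxiliary variables.

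**Corollary 2.** *Assume (C1), and suppose $\Omega$ occurs. Consider a program*
$$\min_{b\in\mathbb R^p,\ a\in\mathbb R^d}\ \|b\|_1+g^\top a\quad\text{s.t.}\quad A(y-Xb)+Ba\le f$$
*with $M$ inequality constraints. Suppose that $r\mapsto\inf\{g^\top a:Ar+Ba\le f\}$ is finite and constant near $\varepsilon$. If the program recovers every signed model of size at most $q$ at $\varepsilon$, then*
$$(d+1)\log(M+2)\ge c_0q^2\ell^2/n-\log4 .$$

In the setting of Corollary 1(b), polynomially many constraints therefore require at least of order $q$ auxiliary variables.

## 3. Examples

The results concern worst-case models and involve large constants, so we illustrate them analytically and report no simulations. The design is as in Corollary 1.

**Example 1.** Take $W=AX$ for any matrix $A$ computed from $X$, such as $(XX^\top)^{-1}$. Alternatively, take $W=I_n$, which bounds the largest residual. In each case $m\le p$. Recovering all models of size at most $q$ then needs $n$ to be at least of order $q^2\log p$.

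**Example 2.** One might bound the sum of the $r$ largest absolute scores. This is (2.2) with $m\le(2p)^r$. When $q\ell\le n$, it can recover all models of size at most $q$ only if $r$ is at least of order $q^2\log p/n$.

**Example 3.** Take the growth rates of Gai, Zhu and Lin (2013), namely $q\asymp n^{d_1}$ and $\log p\asymp n^{d_3}$, with $d_3>0$ and $d_1+d_3<1$. If $2d_1+d_3<1$, the original selector recovers all models. If $2d_1+d_3>1$, a successful system needs at least $\exp\{cn^{2d_1+2d_3-1}\}$ equations, which exceeds every power of $p$. Under the signal condition of Theorem 4, program (2.4) works in both cases.

## 4. Concluding Remarks

For Gaussian designs with $p\ge n^{1+a}$, the quadratic sample size needed for uniform sign consistency is not a defect of the particular scores used by the Dantzig selector. It is shared by every polynomial system of estimating equations. An efficient adaptive selector must use something more, such as auxiliary variables, thresholding, or weights that depend on the response.

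We have determined the order of $\log m^*$ only near the two ends of the range. For $q\log p\ll n\ll q^2\log p$, we know only that it lies between constant multiples of $q^2\log^2p/n$ and $q\log p$. We also do not know whether the lower bound holds for every design, or whether an analogue holds for typical rather than worst-case models.

## Appendix: Proofs

Throughout, $t=\sqrt\ell/8$. The phrase "for large $\ell$" refers to the choice of $C_0$. For $\operatorname{sign}(\beta)=s$ we repeatedly use
$$\|\beta-h\|_1\ge\|\beta\|_1-J_s(h), \tag{A.1}$$
with equality if $s_j(\beta_j-h_j)\ge0$ for all $j\in T$.

**Proof of Proposition 1.** Put $h=\beta-b$, so that $y-Xb=\varepsilon+Xh$. Suppose $\hat b$ has sign $s$. Near $\hat h=\beta-\hat b$, the objective in (2.3) equals $\|\beta\|_1-G_s(h)$. Hence $\hat h$ is a local maximizer of the concave function $G_s$, and so a global one. This proves (a).

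If $h'$ is another maximizer, then $\beta-(1-\theta)\hat h-\theta h'$ solves (2.3) for small $\theta>0$. Recovery forces $h'_{\bar T}=0$, which proves (b).

For (c), let $\min_T|\beta_j|$ exceed the sup-norm of every maximizer. By (A.1), the solutions are exactly the vectors $\beta-h$ with $h$ a maximizer, and these have sign $s$. ∎

For a unit vector $u$ and $\eta>0$, define
$$S(u,\eta)=\{j:\ t\le|u^\top X^j|\le(1+\eta)t\}.$$
Let $Z\sim N(0,I_n)$, and let $P_{u,\eta}$ be its law conditional on $t\le|u^\top Z|\le(1+\eta)t$.

**Lemma A.1.** *Under (C1), the following hold on an event $\Omega$ of probability at least $1-2e^{-n}$.*

*(a) $\|X^\top v\|_\infty\ge\sqrt\ell\,\|v\|_2$ for all $v$. Consequently, every unit vector equals $X\alpha$ for some $\alpha$ with $\|\alpha\|_1\le\ell^{-1/2}$.*

*(b) For every unit $u$ and $\eta\in[e^{-3\ell/5},1]$, the set $S=S(u,\eta)$ has $N=|S|\ge ne^{\ell/3}$. Moreover, for every $v$ and every interval $I$,*
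$$N^{-1}\#\{j\in S:|v^\top X^j|\in I\}\le8P_{u,\eta}(|v^\top Z|\in I)+e^{-\ell/3}.$$

*(c) Every submatrix formed by $k_0=\lceil n/\ell\rceil$ columns of $X$ has operator norm at most $6\sqrt n$.*

**Proof.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). Let $\mathcal A$ be a class of sets that cuts at most $\mathcal S$ subsets from any $2p$ points. Let $N(A)$ count how many of $p$ independent points with law $\gamma$ fall in $A$, and put $\Delta=4\log(8\mathcal S/\delta)$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$$p\gamma(A)-N(A)\le\sqrt{\Delta p\gamma(A)},\qquad N(A)-p\gamma(A)\le\sqrt{\Delta N(A)}.$$
It follows that
$$\tfrac12p\gamma(A)-\tfrac12\Delta\le N(A)\le2p\gamma(A)+\Delta. \tag{A.2}$$

Apply this to the columns of $X$, with $\delta=e^{-n}$ and the sets $\{x:|u^\top x|\in I',\ |v^\top x|\in I\}$ for arbitrary vectors $u,v$ and intervals $I',I$. Each set is a fixed Boolean combination of eight half-spaces. Sauer's lemma gives $\mathcal S\le\{2ep/(n+1)\}^{8(n+1)}$, so $\Delta\le100n\ell$.

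For unit $v$, the set $\{x:|v^\top x|\ge\sqrt\ell\}$ has Gaussian measure at least $e^{-3\ell/5}$ for large $\ell$. Since $pe^{-3\ell/5}=ne^{2\ell/5}>\Delta$, it contains a column. This proves the first claim in (a). The second follows by comparing the support functions of the ball and of the convex hull of the vectors $\pm X^j$.

The band defining $S$ has Gaussian measure
$$\gamma_0\ge2\eta t(2\pi)^{-1/2}e^{-2t^2}\ge\eta e^{-\ell/32}.$$
Because $2/5-1/32>1/3$, we get $p\gamma_0\ge400n\ell e^{\ell/3}$ for large $\ell$. By (A.2), $N\ge p\gamma_0/4$. Hence $N\ge ne^{\ell/3}$ and $\Delta\le Ne^{-\ell/3}$. The upper bound in (A.2) now gives (b).

For (c), an $n\times k_0$ standard Gaussian matrix has norm above $\sqrt n+\sqrt{k_0}+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). Since $k_0\le2n/\ell$, we have $\log\binom p{k_0}\le k_0(1+\ell+\log\ell)\le4n$. Take $x=4\sqrt n$ and apply a union bound. ∎

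Part (a) is the quotient property of Gaussian matrices; see Wojtaszczyk (2010). From now on we fix $X$ in $\Omega$.

**Lemma A.2.** *Let $u$, $\eta$ and $S$ be as in Lemma A.1(b), and let $T$ be a uniformly random $q$-subset of $S$. For every unit vector $w$ orthogonal to $u$,*
$$P\Big(\sum_{j\in T}|w^\top X^j|>\frac{tq}8\Big)\le2\exp\{-c_0q^2\ell^2/n\}.$$

**Proof.** Put $f=q/N\le(q/n)e^{-\ell/3}$. Any set $D\subset S$ lies in $T$ with probability at most $f^{|D|}$. Expanding the product $\prod_{j\in S}\{1+1_{j\in T}(e^{y_j}-1)\}$ therefore gives, for $y_j\ge0$,
$$E\exp\Big(\sum_{j\in T}y_j\Big)\le\prod_{j\in S}\{1+f(e^{y_j}-1)\}. \tag{A.3}$$

Write $X^\top w=g'+g''$, where $g'$ keeps the $k_0$ entries of largest absolute value. By Lemma A.1(c), $\|g'\|_2\le6\sqrt n$. Hence $\|g''\|_\infty\le6\sqrt{n/k_0}\le48t$. Let $Y$ count the indices $j\in T$ with $|w^\top X^j|>t/24$. Then
$$\sum_{j\in T}|w^\top X^j|\le\frac{tq}{24}+48tY+\sum_{j\in T}|g'_j|. \tag{A.4}$$
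We show that each of the last two terms rarely exceeds $tq/24$.

Under $P_{u,\eta}$, the variable $w^\top Z$ is standard normal. By Lemma A.1(b), the fraction of $S$ on which $|w^\top X^j|>t/24$ is at most
$$16e^{-t^2/1152}+e^{-\ell/3}\le e^{-c_1\ell},\qquad c_1=10^{-5},$$
for large $\ell$. Thus (A.3) gives $Ee^{c_1\ell Y}\le e^q$. Using $q\ell\le n$, we obtain for large $\ell$
$$P(Y>q/1152)\le e^{q-c_1q\ell/1152}\le e^{-c_0q\ell}\le e^{-c_0q^2\ell^2/n}.$$

Next put $a_j=|g_j'|/(6\sqrt n)$, so that $\|a\|_2\le1$ and $\|a\|_1\le\sqrt{2n/\ell}$. The last term of (A.4) exceeds $tq/24$ exactly when $\sum_Ta_j>x$, where $x=q\sqrt{\ell/n}/1152$. For all $y\ge0$,
$$\log\{1+f(e^y-1)\}\le fe^{\ell/6}y+6y^2/\ell .$$
Indeed, the first term on the right suffices when $y\le\ell/6$, and the second suffices otherwise. For large $\ell$,
$$fe^{\ell/6}\|a\|_1\le qe^{-\ell/6}\sqrt{2/(n\ell)}\le x/2 .$$
Apply (A.3) with $y_j=\theta a_j$ and $\theta=x\ell/24$. Markov's inequality gives
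$$P\Big(\sum_{j\in T}a_j>x\Big)\le\exp\Big(-\frac{\theta x}2+\frac{6\theta^2}\ell\Big)=e^{-x^2\ell/96}\le e^{-c_0q^2\ell^2/n}.\qquad∎$$

**Lemma A.3.** *In the setting of Lemma A.2, define $s_j=\operatorname{sign}(u^\top X^j)$ on $T$ and $s_j=0$ elsewhere. Fix at most $m_0$ vectors $w_e$. With probability at least $1/2$ there is $h^0\in\mathbb R^p$ such that*
$$J_s(h^0)\ge\tfrac34,\qquad|w_e^\top Xh^0|\le\tfrac18t\|w_e\|_2\quad\text{for all }e. \tag{A.5}$$

**Proof.** Write $Xs/q=\bar a u+\xi$ with $\xi\perp u$. Then $\bar a\in[t,2t]$. By Lemma A.1(a), $u=X\alpha$ with $\|\alpha\|_1\le1/(8t)$. Put $h^0=s/q-\bar a\alpha$, so that $Xh^0=\xi$. The function $J_s$ is $1$-Lipschitz in the $\ell_1$ norm and $J_s(s/q)=1$. Hence $J_s(h^0)\ge3/4$.

Let $w_e^\perp$ be the component of $w_e$ orthogonal to $u$. Then $w_e^\top\xi=(w_e^\perp)^\top Xs/q$. Apply Lemma A.2 to the direction of each nonzero $w_e^\perp$. The total failure probability is at most $2m_0e^{-c_0q^2\ell^2/n}=1/2$. ∎

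**Proof of Theorem 1.** Replacing $c_e$ by $c_e-w_e^\top\varepsilon$, we may assume that $\varepsilon=0$ and that every $c_e$ is positive. Call a piece *steep* if $e\in I_2$, or if $e\in I_1$ and $t\|w_e\|_2\ge1$. If steep pieces exist, let $e_*$ minimize $c_e/\|w_e\|_2$ among them. Let $\rho>0$ be the minimum, and put $u=w_{e_*}/\|w_{e_*}\|_2$. If there are none, put $\rho=\infty$ and take any unit vector $u$.

Use Lemma A.3 with $\eta=1$ to fix $s$ and $h^0$ satisfying (A.5). Suppose that $s$ and all the models $s^{(i)}$, $i\in T$, are recovered. By Proposition 1(b), each satisfies the Irrepresentable Condition.

*A lower bound on the maximum.* Let $0<x\le8\rho/t$ be finite. For a steep piece,
$$w_e^\top X(xh^0)\le\rho\|w_e\|_2\le c_e.$$
For any other piece, $w_e^\top X(xh^0)-c_e\le x/8$. Thus $G_s(xh^0)\ge5x/8$. If $\rho=\infty$, then $G_s$ is unbounded, which is a contradiction. Otherwise
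$$\max G_s\ge5\rho/t. \tag{A.6}$$

*An upper bound on the maximum.* Let $h$ maximize $G_s$, so that $h_{\bar T}=0$. We claim that $s_ih_i\ge0$ for every $i\in T$. We have $G_{s^{(i)}}\le G_s$ everywhere, with equality at $h$ if $s_ih_i<0$. In that case $h$ would maximize $G_{s^{(i)}}$ with $h_i\ne0$, contrary to the Irrepresentable Condition for $s^{(i)}$. This proves the claim.

Put $x=\|h\|_1=J_s(h)$. By the claim and the definition of $s$, we have $u^\top Xh\ge tx$. If $e_*\in I_2$, then $tx\le\rho$, and so $G_s(h)\le\rho/t$. If $e_*\in I_1$, steepness gives
$$L(Xh)\ge\|w_{e_*}\|_2(tx-\rho)_+\ge x-\rho/t,$$
and again $G_s(h)\le\rho/t$. This contradicts (A.6). ∎

**Proof of Theorem 2.** Let $\mathcal H=\{h:\|W^\top Xh\|_\infty\le1\}$, and define
$$V(s)=\sup_{h\in\mathcal H}J_s(h),\qquad U(s)=\sup\{s^\top h:h\in\mathcal H,\ h_{\bar T}=0\}.$$
Suppose $\lambda\ge2\|W^\top\varepsilon\|_\infty$. The feasible set of (2.2), written in the variable $h=\beta-b$, contains $(\lambda/2)\mathcal H$ and is contained in $(3\lambda/2)\mathcal H$. If some solution has sign $s$, Proposition 1(a) therefore gives
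$$V(s)<\infty\quad\text{and}\quad V(s)\le3U(s). \tag{A.7}$$
Neither condition involves $\varepsilon$, $\lambda$ or the magnitudes in $\beta$. It suffices to find a model of size $q$ that violates (A.7).

*Dual vectors.* For any signed model $s'$, the value $J_{s'}(h)$ is the minimum of $z^\top h$ over the vectors $z\in[-1,1]^p$ that agree with $s'$ on its support. If $V(s')<\infty$, the minimax theorem and the symmetry of $\mathcal H$ give such a vector $z(s')$ with
$$|z(s')^\top h|\le V(s')\quad\text{for all }h\in\mathcal H. \tag{A.8}$$
Fix one choice for each such $s'$. Since $\mathcal H$ contains the kernel of $X$, we have $z(s')=X^\top v$ for some $v$. Lemma A.1(a) gives $\|v\|_2\le\ell^{-1/2}$.

*Choice of the model.* Let $u$ be the direction of a longest column of $W$, and let $1/\rho$ be its length. Put $\delta=1/(64q)$ and $\eta=\delta/(20q)$. Since $q\le n\le e^{\ell/4}$, we have $\eta\ge e^{-3\ell/5}$ for large $\ell$. Draw distinct indices $i_1,\dots,i_q$ uniformly from $S=S(u,\eta)$, and form $s$ as in Lemma A.3.

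Consider any $v$ with $\|v\|_2\le\ell^{-1/2}$. Under $P_{u,\eta}$ and given $u^\top Z$, the variable $v^\top Z$ is normal with mean at most $1/4$ in absolute value. The set $\{y:1-\delta<|y|\le1\}$ has length $2\delta$ and lies at distance at least $1/2$ from this mean. At such a distance, every normal density is at most $2/\sqrt{2\pi e}<1/2$. Hence
$$P_{u,\eta}(1-\delta<|v^\top Z|\le1)\le\delta .$$

Let $E_k$ be the event that $V(s^{(i_k)})<\infty$ and $|z(s^{(i_k)})_{i_k}|>1-\delta$. The model $s^{(i_k)}$ depends only on the other $q-1$ indices. Given those, $i_k$ is uniform on at least $N/2$ elements of $S$. Lemma A.1(b) gives $P(E_k)\le2(8\delta+e^{-\ell/3})$, and so
$$\sum_{k=1}^qP(E_k)\le\tfrac14+2e^{-\ell/12}<\tfrac12 .$$
By Lemma A.3, we can fix an outcome for which (A.5) holds for the columns of $W$ and no $E_k$ occurs.

*Comparison of $U$ and $V$.* Write $V=V(s)$. If $V=\infty$, then (A.7) fails, so assume $V<\infty$. By (A.5), $(8\rho/t)h^0\in\mathcal H$. Therefore $V\ge6\rho/t>0$.

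Take $h\in\mathcal H$ with $h_{\bar T}=0$, and take $i\in T$. We have $V(s^{(i)})\le V$, and the vectors $z(s)$ and $z(s^{(i)})$ agree on $T\setminus\{i\}$. By (A.8),
$$\delta|h_i|\le|s_i-z(s^{(i)})_i|\,|h_i|=|\{z(s)-z(s^{(i)})\}^\top h|\le2V.$$
Thus $\|h\|_1\le2qV/\delta$. The definition of $S$ gives
$$\rho\ge u^\top Xh\ge t\,s^\top h-\eta t\|h\|_1.$$
Consequently
$$U(s)\le\frac\rho t+\frac{2\eta qV}\delta\le\frac V6+\frac V{10}<\frac V3,$$
and (A.7) fails. ∎

**Proof of Proposition 2.** The case $\beta=0$ is immediate. Otherwise let $s=\operatorname{sign}(\beta)$, $\Theta=C_{T,T}^{-1}$ and $\zeta=X^\top\varepsilon/\lambda$. A Neumann series shows that the absolute row sums of $\Theta-I$ are at most $1/7$. Put $h_T=(\lambda/n)\Theta(s_T-\zeta_T)$ and $h_{\bar T}=0$. Then $\|h\|_\infty\le12\lambda/(7n)$. The vector $X^\top(\varepsilon+Xh)$ equals $\lambda s$ on $T$ and is at most $5\lambda/7$ in absolute value on $\bar T$. So $\beta-h$ is feasible and has sign $s$.

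Let $\mu=\Theta s_T$, and let $z=C_{\cdot,T}\,\mu$. Then $s_i\mu_i>0$ on $T$, $z_T=s_T$, and $\|z_{\bar T}\|_\infty\le1/7$. If $\beta-h'$ is feasible, then $s_i(Ch')_i\le s_i(Ch)_i$ on $T$. Hence
$$J_s(h')+\tfrac67\|h'_{\bar T}\|_1\le z^\top h'=\mu^\top(Ch')_T\le\mu^\top(Ch)_T=J_s(h).$$
By (A.1), $\beta-h$ is optimal. Any optimal $h'$ has $h'_{\bar T}=0$ and $(Ch')_T=(Ch)_T$, so $h'=h$. ∎

**Proof of Theorem 3.** Put $Q=2q/\kappa$. In terms of $h=\beta-b$, the constraints are
$$v_{s'}^\top(\varepsilon+Xh)\le\lambda(Q+|s'|),\qquad1\le|s'|\le q.$$
The assumption on $\lambda$ gives $|v_{s'}^\top\varepsilon|\le\lambda/2$. The case $\beta=0$ is immediate. Otherwise let $s=\operatorname{sign}(\beta)$, $k=|s|$ and $A=\lambda(Q+k)-v_s^\top\varepsilon$. Then $\lambda Q\le A\le4\lambda q/\kappa$.

We first check that $h=(A/k)s$ is feasible. The constraint for $s$ holds with equality. For $s'\ne s$, let $d$ be the number of $i\in T$ with $s'_i\ne s_i$. By (C2) and $A/k\ge2\lambda/\kappa$,
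$$v_{s'}^\top(\varepsilon+Xh)\le\frac\lambda2+A-\frac Ak\kappa d\le\lambda(Q+k+1-2d).$$
If $d=0$, then $|s'|\ge k+1$. If $d\ge1$, then $|s'|\ge k-d\ge k+1-2d$. So the constraint holds in both cases.

Every feasible $h'$ satisfies
$$J_s(h')+\kappa\|h'_{\bar T}\|_1\le v_s^\top Xh'\le A,$$
and $\|\beta-h\|_1=\|\beta\|_1-A$. By (A.1), every optimal $h'$ has $h'_{\bar T}=0$ and $s^\top h'=A$.

If $k\ge2$, the constraint for $s^{(i)}$ then gives
$$A-s_ih'_i\{1-s_i(X^i)^\top v_{s^{(i)}}\}\le\lambda(Q+k-\tfrac12)\le A.$$
The factor in braces is at least $\kappa$, so $s_ih_i'\ge0$. The same is clear when $k=1$. Therefore $0\le s_ih'_i\le A<|\beta_i|$ on $T$, and $\beta-h'$ has sign $s$. ∎

**Proof of Corollary 1.** We have $a(1+a)^{-1}\log p\le\ell\le\log p$. Apply Theorem 1 with $\min(q,\lfloor n/\ell\rfloor)$ in place of $q$. Since (2.2) has $2m$ pieces,
$$\log m^*\ge c_0\min\{q^2\ell^2/n,\ n/4\}-\log8 .$$
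This gives both lower bounds.

By Bernstein's inequality and a union bound, all entries of $C-I$ are at most a constant times $\sqrt{\log p/n}$ with probability tending to one. Proposition 2 then gives the upper bound in (a).

If $n\ge C_1q\log p$, then with probability tending to one the restricted isometry constant of order $3q$ of $X/\sqrt n$ is at most $1/4$ (Baraniuk et al. (2008)). Under that condition, Lemma 2.2 of Candès and Tao (2005) yields (C2) with $\kappa=1/2$. Theorem 3 gives the upper bound in (b). ∎

**Proof of Theorem 4.** Put $\gamma=a+b$. For given $\gamma$, the unique optimal split has $b_j=\operatorname{sign}(\gamma_j)(|\gamma_j|-\tau)_+$. Its cost is $\sum_j\psi(\gamma_j)$, where $\psi(x)=\{|x|+(|x|-\tau)_+\}/2$. The function $\psi$ is $1$-Lipschitz and satisfies $\psi(x)\ge|x|/2$.

Let $T$ be the support of $\beta$. Since $\gamma=\beta$ is feasible, an optimal $h=\beta-\gamma$ satisfies $\|h_{\bar T}\|_1\le2\|h_T\|_1$ and $\|X^\top Xh\|_\infty\le2\lambda$. By (C3),
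$$n\phi\|h\|_2^2\le2\lambda\|h\|_1\le6\lambda\sqrt q\,\|h\|_2.$$
So $\|h\|_\infty\le\tau$. Hence $|\gamma_j|\le\tau$ on $\bar T$, and $\operatorname{sign}(\beta_j)\gamma_j>\tau$ on $T$. ∎

**Proof of Corollary 2.** Let $L(r)$ be the infimum in the statement, minus its value near $\varepsilon$. By convexity, $L\ge0$. Its epigraph is obtained by eliminating $a$ from $M+1$ linear inequalities. By Farkas' lemma, the epigraph is described by one inequality for each extreme ray of a cone in $\mathbb R_+^{M+1}$ defined by $d$ linear equations.

Each such ray has at most $d+1$ nonzero coordinates and is determined by its support. So there are at most $(M+2)^{d+1}$ rays. Inequalities not involving $r$ are absorbed by $L\ge0$. The remaining ones are strict at $\varepsilon$, because $L$ vanishes near $\varepsilon$. Thus the program is a Dantzig-type selector with at most $(M+2)^{d+1}$ pieces, and $\varepsilon$ is admissible. Theorem 1 gives the claim. ∎
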